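# Error Bounds of Learning Long-Run Averages and Invariant Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Emulators of chaotic systems are trained on one observed trajectory and then run to obtain long-run statistics. We determine how accurate these statistics can be when the system is a $\beta$-smooth expanding map of the $d$-dimensional torus, $d\ge2$. Up to logarithmic factors, the minimax error for one long-run average from $n$ steps is
$$\min\big\{n^{-1/2},\ n^{-(1-1/\beta)(1/2+\beta/d)}\big\}.$$
Thus learning the dynamics beats the time average of the training data by a power of $n$ exactly when $d<2\beta(\beta-1)$. Fitting every observed transition does not guarantee this rate. We attain it by matching the emulator to statistics that have been corrected with held-out prediction residuals. We also find the minimax rates for one average under Gaussian dynamical noise, for finite discriminator classes, and for the Wasserstein-1 distance and the other Hölder integral probability metrics.

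## 1 Introduction

Individual trajectories of a chaotic system cannot be predicted far ahead. A learned emulator is therefore judged by its long-run statistics, such as means, variances and frequencies of events. These are expectations under the invariant measure of the emulator.

There are two main training principles. One-step regression fits the observed transitions. Statistics matching also pulls the statistics of the emulator toward the time averages of the data [6, 11, 15]. Park, Yang and Chandramoorthy [14] showed that models with small one-step test error can have wrong statistics, and they asked for the sample complexity of learning the long-run behavior. A basic part of this question is whether an emulator can be more accurate than the time averages of its own training trajectory, whose error is of order $n^{-1/2}$.

In this paper, we answer the question up to logarithmic factors for smooth expanding maps of the torus in dimension $d\ge2$. The optimal error for one bounded observable is $n^{-r_*}$, where
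$$r_*=\max\Big\{\frac12,\ \frac{\beta-1}{d}+\frac{\beta-1}{2\beta}\Big\}.$$
An exact one-step fit guarantees only the exponent $(\beta-1)/d$. For $\beta=2$ and $d=3$, regression, time averaging and the optimal method have exponents $1/3$, $1/2$ and $7/12$. When $d\ge2\beta(\beta-1)$, no method improves on time averaging by a power of $n$, even though the transitions are observed without noise.

We then turn to the whole invariant measure and find its minimax rate in the Wasserstein-1 distance, the loss proposed in [14]. For $d\ge2\beta/(\beta-1)$ the rate is $n^{-\beta/d}$. Density estimation from independent samples gives only $n^{-\beta/(2\beta-2+d)}$. Each of our rates is attained by an emulator in the same class as the true map.

## 2 Background

### 2.1 Expanding Dynamics

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with quotient distance $|x-y|$. For $s=j+\alpha$ with $j$ an integer and $\alpha\in(0,1]$, the norm $\|f\|_{C^s}$ is the largest of the sup norms of the derivatives of order $0,\dots,j$ and the $\alpha$-Hölder constant of the $j$-th derivative.

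Fix $\beta>1$ and $1<\lambda<2<B$. The class $\mathcal T$ consists of the maps $T:\mathbb T^d\to\mathbb T^d$ whose Jacobian matrix satisfies
$$|\nabla T(x)v|\ge\lambda|v|\quad\text{for all }x,v,\qquad \|\nabla T\|_{C^{\beta-1}}\le B,$$
with operator norms on matrices. It contains a $C^\beta$-neighborhood of the doubling map $T_0(x)=2x$.

We observe a stationary trajectory $X_0,\dots,X_n$ of
$$X_{t+1}=T(X_t)+\tau\zeta_t \pmod 1 .$$
The $\zeta_t$ are independent standard Gaussian vectors. The noise level $\tau\in[0,1]$ is known and may depend on $n$. The main case is the deterministic one, $\tau=0$.

Put $P_T\phi(x)=\mathbb E\,\phi(T(x)+\tau\zeta)$. Its adjoint $L_T$, the transfer operator, advances densities by one step. There is a unique invariant density $\rho_T$ (Lemma 2), and we write $\mu_T(\phi)=\int\phi\rho_T$. An *observable* is a measurable function with $|\phi|\le1$. Indicators of events are allowed.

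Throughout, $n$ is large and $\ell=\lceil\log^2n\rceil$. Constants $c,C$ depend only on $d,\beta,\lambda,B$, and on $s$ where it appears. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide such constants and powers of $\ell$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. "With high probability" means outside an event of negligible probability, uniformly in $T$ and $\tau$.

### 2.2 Learning Long-Run Statistics

We say that the *minimax error* is $\tilde\Theta(R)$ if two statements hold. Some estimator has error $\tilde O(R)$ with high probability. Every estimator has error $\tilde\Omega(R)$ with probability at least $1/4$ for some $T\in\mathcal T$.

**Time averaging.** The estimate is $\frac1n\sum_{t<n}\phi(X_t)$. For $T=T_0$, $\tau=0$ and
$$\phi_*(x)=\cos(2\pi x_1),$$
the summands are orthogonal, so the variance is $1/(2n)$. An emulator that reproduces the time average inherits this error.

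**One-step regression.** Let $n_0=\lfloor n/2\rfloor$. We call $S\in\mathcal T$ *admissible* if
$$|S(X_t)-X_{t+1}|\le\tau\ell\qquad\text{for }n_0\le t<n.$$
For $\tau=0$ this means exact interpolation of the second half of the trajectory. By Lemma 3, admissible maps have uniform one-step error $\tilde O(\Delta)$, where
$$\Delta=\max\{\tau,\ n^{-\beta/d}\}.$$

## 3 Related Work

The closest work is [14]. It proves statistical accuracy of a learned model under two assumptions, namely accurate Jacobians and typical shadowing orbits. Jiang et al. [6], Schiff et al. [15] and Melo et al. [11] train emulators with distributional losses. In the rollout bound of [11], the distance between the true and learned invariant measures appears as a model-error term. We determine the best possible order of that distance in $W_1$.

Hang et al. [4] analyze kernel estimators of the invariant density. Kühl and Gottschalk [9] give rates for adversarial learning of it from one orbit. Both treat the orbit as a dependent sample from the invariant measure. For independent samples, minimax rates under smooth discriminators are given by Liang [10]. Our faster rates use the fact that consecutive states reveal the map. Ziemann et al. [18] give rates for learning the map itself from a noisy trajectory.

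Several of our tools are established. Mixing, stability and linear response for expanding maps are classical [1, 2, 7]. Correcting a time average with an approximate solution of the Poisson equation is the control-variate method of Henderson and Glynn [5]. Combining interpolation with residual averaging gives Bakhvalov's rate $n^{-1/2-\beta/d}$ in numerical integration; see [13]. Xu, Li and Yu [17] analyze fitting a transition model by adversarially matching its occupancy measure, and (3) below is a fit of this kind with a different target. Lemma 3 uses a scattered-zeros argument as in [12], and the lower bound uses mixture hypotheses [16].

The new steps are the smoothing of the control variate, which produces the exponent $1-1/\beta$, and a matching lower bound. The lower bound hides a resonant perturbation behind a Gaussian field along a trajectory that the field itself steers.

## 4 Bounds on Learning Long-Run Averages

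### 4.1 Learning Averages with One-Step Regression

Fix an even, smooth, compactly supported kernel $\kappa$ on $\mathbb R^d$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. For $\omega\ge1$, let $\kappa_\omega$ be the periodization of $\omega^d\kappa(\omega\,\cdot)$. Given a model $S$ and an observable $\phi$, define
$$U_\phi=\sum_{k=0}^{\ell-1}P_S^k\phi,\qquad u_\phi=\kappa_\omega*U_\phi .$$
The function $U_\phi$ sums the observable along a rollout of the model. Chaos makes it very rough, but its smoothed version satisfies
$$\|u_\phi\|_\infty\le C\ell,\qquad \|\nabla u_\phi\|_\infty\le C\ell\omega. \tag{1}$$

**Lemma 1.** *For all $S,T\in\mathcal T$, all observables $\phi$ and all $\omega\ge1$,*
$$\big|\mu_T(\phi)-\mu_S(\phi)-\mu_T(P_Tu_\phi-P_Su_\phi)\big|\le C\ell\,\omega^{1-\beta}+Ce^{-c\ell}.$$

Appendix B.1 gives the proof. The lemma yields a baseline for regression.

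**Proposition 1.** *Let $\tau=0$. With high probability, every admissible $S$ satisfies $\|\rho_S-\rho_T\|_1=\tilde O(n^{-(\beta-1)/d})$. Conversely, for $T=T_0$ and any trajectory, some $S\in\mathcal T$ equals $T$ in a neighborhood of every observed state and has*
$$|\mu_S(\phi_*)-\mu_T(\phi_*)|=\tilde\Omega(n^{-(\beta-1)/d}).$$

The two parts are proved in Appendices B.1 and C.1. The bad model also has the correct Jacobian at every data point.

### 4.2 Learning Averages with Residual Correction

The last term on the left of Lemma 1 is a mean prediction residual, so it can be estimated on held-out transitions. For $1\le D\le n$, define
$$R(D)=\min\Big\{\sqrt{D/n},\ \big(\Delta\sqrt{D/n}\big)^{1-1/\beta}\Big\}.$$
Choose an admissible $S$ using only $X_{n_0},\dots,X_n$, and take $S=T_0$ if there is none. Set
$$\omega=R(D)^{-1/(\beta-1)},\qquad m=\lfloor n_0/\ell\rfloor,\qquad t_i=n_0-i\ell .$$
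The corrected estimate is
$$\hat\mu_D(\phi)=\mu_S(\phi)+\frac1m\sum_{i=1}^m\big[u_\phi(X_{t_i+1})-P_Su_\phi(X_{t_i})\big]. \tag{2}$$
The order of the split matters. When $\tau=0$, the past determines the future. The distant past remains random given the future, so we fit on the later half and correct on the earlier half.

**Theorem 1 (Upper bound).** *Let $d\ge1$, $\tau\in[0,1]$ and $1\le D\le n$. For every fixed class $\Phi$ of at most $2^D$ observables, with high probability,*
$$\max_{\phi\in\Phi}|\hat\mu_D(\phi)-\mu_T(\phi)|\le C\ell^{2\beta+2}R(D).$$

The proof, in Appendix B.2, balances the smoothing bias $\omega^{1-\beta}$ against the sampling error $\min\{1,\omega\Delta\}\sqrt{D/n}$. This balance is optimal.

**Theorem 2 (Lower bound).** *Let $d\ge2$ and $1\le D\le n$, and suppose that $\tau=0$ or $D=1$. There is a class $\Phi$ of at most $2^D$ observables such that every estimator $\hat\mu$ satisfies*
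$$\sup_{T\in\mathcal T}\ \mathbb P_T\Big(\max_{\phi\in\Phi}|\hat\mu(\phi)-\mu_T(\phi)|\ge \ell^{-C}R(D)\Big)>\frac14 .$$
*The members of $\Phi$ are trigonometric polynomials of degree at most $3D^{1/d}$ in each variable. For $D=1$ one may take $\Phi=\{\phi_*\}$.*

Appendix C contains the proof. It perturbs the doubling map by a wave of amplitude $a$ and frequency of order $\omega$. The dynamics carries this wave down to low frequency, where it shifts an average by about $a\omega$. Smoothness requires $a\omega^\beta\lesssim1$. A random field of amplitude $\sigma$ conceals the wave when $a\lesssim\sigma\sqrt{D/n}$, and it leaves the resonance intact when $\sigma\omega\lesssim1$. With $\sigma\approx\Delta$, these constraints give $a\omega\approx R(D)$.

Taking $D=1$ in the two theorems gives the rate for one average.

**Corollary 1.** *For $d\ge2$ and $\tau\in[0,1]$, the minimax error for $\mu_T(\phi_*)$ is*
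$$\tilde\Theta\Big(\min\big\{n^{-1/2},\ (\Delta/\sqrt n)^{1-1/\beta}\big\}\Big),$$
*and the upper bound holds for every observable. For $\tau=0$ this is $\tilde\Theta(n^{-r_*})$.*

The gain over time averaging therefore survives some dynamical noise. It is polynomial exactly when $\Delta$ is polynomially smaller than $n^{-1/(2\beta-2)}$.

## 5 Bounds on Learning Invariant Measures

### 5.1 Learning Measures with Finite Discriminator Classes

The estimate (2) returns numbers, whereas applications need a model that can be run. We obtain one by using the observables as discriminators:
$$\hat T\in\operatorname*{arg\,min}_{S'\text{ admissible}}\ \max_{\phi\in\Phi}\ |\mu_{S'}(\phi)-\hat\mu_D(\phi)|. \tag{3}$$
The true map is admissible with high probability. Theorem 1 and the triangle inequality then give the following bound.

**Corollary 2.** *Under the assumptions of Theorem 1, with high probability,*
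$$\max_{\phi\in\Phi}|\mu_{\hat T}(\phi)-\mu_T(\phi)|=\tilde O(R(D)).$$

### 5.2 Learning Measures with Smooth Discriminator Classes

For $s>0$, let $d_s(\mu,\mu')=\sup_{\|\phi\|_{C^s}\le1}|\mu(\phi)-\mu'(\phi)|$. The metric $d_1$ is equivalent to the Wasserstein-1 distance.

**Theorem 3.** *Let $d\ge2$, $\tau=0$ and $s>0$, and put $t_*=2\beta(\beta-1)/d$. The minimax error for $\mu_T$ in $d_s$ is $\tilde\Theta(n^{-r_s})$, where*
$$r_s=\begin{cases}\dfrac{s+\beta-1}{d}, & s\le \dfrac{d(\beta-1)}{2\beta},\\[3mm] \dfrac sd+t_*\Big(\dfrac12-\dfrac sd\Big), & \dfrac{d(\beta-1)}{2\beta}<s<\dfrac d2\ \text{ and }\ t_*<1,\\[3mm] r_*, & \text{otherwise.}\end{cases}$$
*It is attained by the invariant measure of an emulator $\hat T\in\mathcal T$.*

We prove this in Appendix D. The invariant density has smoothness $\beta-1$, and for $s<d/2$ the exponent for independent samples from such a density is $(s+\beta-1)/(2\beta-2+d)$ [10]. The exponent $r_s$ is strictly larger throughout this range.

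## 6 Conclusion

We have determined, up to logarithmic factors, how accurately the long-run statistics of a smooth expanding map can be learned from one trajectory. When $d<2\beta(\beta-1)$, raw time averages are a suboptimal target for statistics matching, and the corrected statistics (2) are an optimal one.

The results have limits. The estimators use the class parameters and $\tau$, and we do not analyze the cost of solving (3). The lower bound needs $d\ge2$, so the sharp rate on the circle is not settled here. We also do not treat measurement noise or dissipative attractors with singular invariant measures.

## A Analysis of the Dynamics

### A.1 Uniform Mixing

The next lemma is classical for a single map [1]. We include the argument because we need constants that are uniform in $T$ and $\tau$. Put $\alpha=\min\{1,\beta-1\}$, and write $[f]_\alpha$ for the Hölder constant.

**Lemma 2.** *Every $T\in\mathcal T$ has a unique invariant density. It satisfies $\rho_T\ge c$ and $\|\rho_T\|_{C^{\beta-1}}\le C$. For all $k\ge0$,*
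$$\|L_T^kf\|_{C^{\beta-1}}\le C\|f\|_{C^{\beta-1}},\qquad \Big\|L_T^kf-\rho_T\!\int\! f\Big\|_\infty\le Ce^{-ck}\|f\|_{C^\alpha}.$$

*Proof.* Fix the $k$ noise vectors. The resulting operator is
$$f\mapsto\sum_vJ_v\cdot(f\circ v),\qquad J_v=|\det\nabla v|,$$
where $v$ runs over the lifted inverse branches of a composition of $k$ translates of $T$. The operator $L_T^k$ is the average of these operators, and each bound below survives averaging.

Each branch is the last member of a chain $v_j=w_j\circ v_{j-1}$. Here $v_0$ is a translation, $\|\nabla w_j\|_\infty\le1/\lambda$ and $\|\nabla w_j\|_{C^{\beta-1}}\le C$. By the chain rule, each seminorm of $\nabla v_j$ is at most $1/\lambda$ times the same seminorm of $\nabla v_{j-1}$, plus terms that have a lower-order seminorm as a factor. Induction on the order gives $\|\nabla v_j\|_{C^{\beta-1}}\le C\lambda^{-j/2}$.

It follows that $\log J_v=\sum_j\log|\det\nabla w_j|\circ v_{j-1}$ has bounded seminorms of all positive orders up to $\beta-1$ on $[-1,2]^d$. The cells $v([0,1)^d)$ partition the torus and have diameter at most $C\lambda^{-k}$. If $V_v$ is the volume of a cell, then on $[-1,2]^d$,
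$$J_v\ge cV_v,\qquad \|J_v\|_{C^{\beta-1}}\le CV_v .$$
This proves the first inequality of the lemma and shows that $L_T^k1\ge c$.

Now let $\int f=0$, and let $f_v$ be the mean of $f$ on a cell. Then $f\circ v=f_v+O(\lambda^{-\alpha k}[f]_\alpha)$ and $\sum_vf_vJ_v=\sum_vf_v(J_v-cV_v)$. Hence
$$\|L_T^kf\|_1\le(1-c)\|f\|_1+C\lambda^{-\alpha k}[f]_\alpha,\qquad [L_T^kf]_\alpha\le C\|f\|_1+C\lambda^{-\alpha k}[f]_\alpha .$$
For a large constant $k$, the operator $L_T^k$ therefore contracts mean-zero functions in the norm $\|f\|_1+\frac{c}{2C}[f]_\alpha$, which is equivalent to the $C^\alpha$ norm. So $L_T^k1$ converges uniformly to an invariant density, and the remaining bounds follow. Uniqueness holds because $C^\alpha$ is dense in $L^1$. ∎

Let $\mathcal F_t=\sigma(X_t,\zeta_t,\zeta_{t+1},\dots)$. Under stationarity, Lemma 2 gives
$$\mathbb E[f(X_{t-k})\mid\mathcal F_t]=\frac{L_T^k(f\rho_T)(X_t)}{\rho_T(X_t)}=\mu_T(f)+O\big(e^{-ck}\|f\|_{C^\alpha}\big). \tag{4}$$
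This describes a conditional law, so it also applies when $f$ is chosen $\mathcal F_t$-measurably.

### A.2 One-Step Accuracy

**Lemma 3.** *With high probability, $T$ is admissible and every admissible $S$ satisfies $\|S-T\|_\infty\le C\ell^{2\beta}\Delta$.*

*Proof.* With high probability all $|\zeta_t|\le\ell$, and then $T$ is admissible.

Let $h=(\ell^2/n)^{1/d}$. Apply (4) to a tent function on a ball of radius $h$, at the times $n-\ell,n-2\ell,\dots$ that are at least $n_0$. Each of these states lies in the ball with conditional probability at least $ch^d$. The ball is thus missed with probability at most $e^{-c\ell}$. By a union bound over a net, the states $X_{n_0},\dots,X_{n-1}$ are $2h$-dense with high probability.

We may assume $\tau\ell\le1/10$, since otherwise the claim is trivial. The difference $g$ of lifts of $S$ and $T$ is $2B$-Lipschitz, so it stays within $2\tau\ell+4Bh<1/4$ of $\mathbb Z^d$. By connectedness, we can choose the lifts so that $|g|\le2\tau\ell$ at all lifted data points.

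Fix $x$, and let $Q$ be the Taylor polynomial of $g$ at $x$ of degree $\lceil\beta\rceil-1$. For $A\ge2$, let $M$ be the maximum of $|Q|$ on the ball of radius $Ah$ about $x$. Equivalence of norms on polynomials gives $|\nabla Q|\le CM/(Ah)$ on the doubled ball. Comparing a maximizer with its nearest data point yields
$$M\le2\tau\ell+C(Ah)^\beta+CM/A .$$
Taking $A$ to be a large constant gives $|g(x)|\le M\le C(\tau\ell+h^\beta)$. ∎

## B Analysis of the Upper Bounds

### B.1 Proof of Lemma 1

*Proof.* The sum defining $U_\phi$ telescopes to $U_\phi-P_SU_\phi=\phi-P_S^\ell\phi$. Put $g=\rho_T-L_S\rho_T$. Integrating against $\rho_T$ and applying Lemma 2 to $S$, we get
$$\mu_T(\phi)-\mu_S(\phi)=\int U_\phi\,g+O(e^{-c\ell}).$$
Lemma 2 also gives $\|g\|_{C^{\beta-1}}\le C$, so $\|g-\kappa_\omega*g\|_\infty\le C\omega^{1-\beta}$. Since $\kappa$ is even and $|U_\phi|\le\ell$,
$$\int U_\phi\,g=\int u_\phi\,g+O(\ell\omega^{1-\beta}).$$
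Finally, invariance gives $\int u_\phi g=\mu_T(u_\phi-P_Su_\phi)=\mu_T(P_Tu_\phi-P_Su_\phi)$. ∎

Combining the lemma with (1) gives
$$\|\rho_S-\rho_T\|_1\le C\ell\big(\omega\|S-T\|_\infty+\omega^{1-\beta}\big)+Ce^{-c\ell}.$$
The first part of Proposition 1 follows from Lemma 3 with $\omega=n^{1/d}$.

This inequality holds with any positive integer in place of $\ell$. Thus $S\mapsto\rho_S$ is $L^1$-continuous on the $C^1$-compact set $\mathcal T$. The minima we use are therefore attained, and we choose minimizers measurably.

### B.2 Proof of Theorem 1

*Proof.* The $\sigma$-fields $\mathcal G_i=\mathcal F_{t_i}$, $0\le i\le m$, increase with $i$, and $S$ is $\mathcal G_0$-measurable. We work on the $\mathcal G_0$-measurable event $\|S-T\|_\infty\le C\ell^{2\beta}\Delta$, which has high probability by Lemma 3.

Let $G_i$ be the $i$-th summand in (2). The functions $u_\phi$ and $P_Su_\phi$ are $C\ell\omega$-Lipschitz, and $\omega$ is at most a fixed power of $n$. By (4), up to a negligible error,
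$$\mathbb E[G_i\mid\mathcal G_{i-1}]=\mu_T(P_Tu_\phi-P_Su_\phi).$$

Put $G_i'=G_i\mathbf 1\{|\zeta_{t_i}|\le\ell\}$. With high probability $G_i'=G_i$ for all $i$. Markov's inequality shows that, with high probability, $\mathbb P(|\zeta_{t_i}|>\ell\mid\mathcal G_{i-1})\le e^{-\ell}$ for all $i$. Neither event depends on $\phi$. Since $|G_i|\le C\ell$, truncation changes the conditional means negligibly.

By (1),
$$|G_i'|\le b:=C\ell^{2\beta+1}\min\{1,\omega\Delta\}.$$
Apply Azuma's inequality and take a union bound over $\Phi$. Outside probability $2e^{-\ell}$, every average of the $G_i'$ is within
$$Cb\sqrt{(D+\ell)/m}\le Cb\,\ell\sqrt{D/n}$$
of the average of their conditional means. Lemma 1 now bounds the error, up to a negligible term, by
$$C\ell\omega^{1-\beta}+C\ell^{2\beta+2}\min\{1,\omega\Delta\}\sqrt{D/n}.$$

By definition, $\omega^{1-\beta}=R(D)$. If $R(D)=\sqrt{D/n}$, bound the minimum by $1$. Otherwise $\omega=(\Delta\sqrt{D/n})^{-1/\beta}$, and then $\omega\Delta\sqrt{D/n}=R(D)$. ∎

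## C Analysis of the Lower Bounds

### C.1 Perturbations of the Doubling Map

For $f:\mathbb T^d\to\mathbb R$, let $T_f(x)=2x+f(x)e_1$, with corresponding $P_f,L_f,\mu_f$. Write $\partial=\partial/\partial x_1$ and
$$F_\phi(f)=\int\phi\,L_f^\ell1 .$$
If $T_f\in\mathcal T$ and $|\phi|\le\ell$, then $F_\phi(f)-\mu_f(\phi)$ is negligible by Lemma 2.

**Lemma 4.** *Let $f,v\in C^2$. Suppose that $\|\partial^jf\|_\infty\le\eta_j$ for $j=0,1,2$, with $\eta_1\le1/\ell$. For $k\le\ell$ and $G\in C^1$,*
$$\|L_f^kG-L_0^kG\|_\infty\le C\big(\ell\eta_1\|G\|_\infty+\eta_0\|\partial G\|_\infty\big). \tag{5}$$
*Moreover,*
$$\frac{d}{dt}F_\phi(f+tv)\Big|_{t=0}=-\frac12\sum_{k=1}^\ell\int\phi\,L_f^k\partial v+O\Big(\ell\|\phi\|_\infty\big(\ell\eta_1\|\partial v\|_1+\eta_2\|v\|_1\big)\Big). \tag{6}$$

*Proof.* Use the same noise vectors for both maps. Each $k$-fold composition has $2^{dk}$ inverse branches. Corresponding branches differ only in the first coordinate, by at most $\eta_0(\frac12+\frac14+\cdots)$. Their Jacobians are $2^{-dk}(1+O(\ell\eta_1))$ and $2^{-dk}$. Summing over branches and averaging over the noise proves (5).

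For a smooth test function $\chi$, we have
$$\partial P_f\chi=(2+\partial f)P_f\partial\chi,\qquad \frac d{dt}P_{f+tv}\chi\Big|_{t=0}=v\,P_f\partial\chi .$$
Integration by parts gives
$$\partial L_fw=L_f\,\partial\Big(\frac{w}{2+\partial f}\Big),\qquad \frac d{dt}L_{f+tv}w\Big|_{t=0}=-L_f\,\partial\Big(\frac{vw}{2+\partial f}\Big).$$

Put $w_j=L_f^j1$ and $q_j=w_j/(2+\partial f)$ for $j\le\ell$. By (5), $|q_j-\frac12|\le C\ell\eta_1$. Since $\|L_f1\|_\infty\le1+\eta_1$, the first identity gives $\|\partial w_{j+1}\|_\infty\le\frac23\|\partial w_j\|_\infty+C\eta_2$. Hence $|\partial q_j|\le C\eta_2$.

By the second identity and the product rule, the derivative in (6) equals
$$-\sum_{k=1}^\ell\int\phi\,L_f^k\,\partial(vq_{\ell-k}).$$
Inserting the bounds on $q_j$ proves (6), because $L_f$ is an $L^1$ contraction. ∎

We next construct the waves. Fix integers $1\le\nu\le n^{1/d}$ and $K\ge0$ such that $\omega=\nu2^K$ is at most a fixed power of $n$. Let
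$$\mathcal K=\{\mathbf k\in\mathbb Z^d:\ k_1\text{ odd},\ \nu\le k_1<3\nu,\ 0\le k_j<\nu\text{ for }j\ge2\},$$
which has $N=\nu^d$ elements. For $\theta\in\{\pm1\}^{\mathcal K}$ and an amplitude $a>0$, define
$$\phi_\theta(x)=\frac1{\sqrt N}\sum_{\mathbf k}\theta_{\mathbf k}\cos(2\pi\mathbf k\cdot x),\qquad g_\theta(x)=\frac1{\sqrt N}\sum_{\mathbf k}\frac{\nu\,\theta_{\mathbf k}}{2\pi k_1}\sin(2\pi\mathbf k\cdot x),$$
and $\psi_\theta(x)=-a\,g_\theta(2^{K+1}x)$. Then
$$-\tfrac12\partial\psi_\theta(x)=a\omega\,\phi_\theta(2^{K+1}x). \tag{7}$$

Hoeffding's inequality on a grid of polynomial size shows that at least half of all $\theta$ satisfy $\|\phi_\theta\|_\infty,\|g_\theta\|_\infty\le\ell$. Among these, take a maximal set $\Theta$ that contains an antipodal pair and has $\langle\theta,\theta'\rangle\le N/2$ for distinct members. Each member excludes at most an $e^{-N/8}$ fraction of the cube. Therefore
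$$|\Theta|\ge\max\{2,\ e^{N/8}/2\}\ge e^{N/16}. \tag{8}$$
For $\theta\in\Theta$, Bernstein's inequality for trigonometric polynomials bounds the derivatives of $\psi_\theta$ of order $j\le\lceil\beta\rceil$ by $Ca\ell\omega^j$. For $\nu=1$ we have $\phi_\theta=\pm\phi_*$, and the factor $\ell$ is not needed.

**Lemma 5.** *Let $a\le\sigma$ and $\sigma\omega\le2\ell^{-6}$. Suppose that $\xi\in C^2$ satisfies $\|\partial^j\xi\|_\infty\le\sigma\ell\omega^j$ for $j=0,1,2$. For $\theta,\theta'\in\Theta$,*
$$F_{\phi_{\theta'}}(\xi+\psi_\theta)-F_{\phi_{\theta'}}(\xi)=a\omega\Big(\frac1{2N}\sum_{\mathbf k}\gamma_{\mathbf k}\theta_{\mathbf k}\theta'_{\mathbf k}+O(1/\ell)\Big),$$
*where the numbers $\gamma_{\mathbf k}\in[e^{-C\tau^2\omega^2},1]$ do not depend on $\xi,\theta,\theta'$.*

*Proof.* Integrate (6) along $f=\xi+t\psi_\theta$, $0\le t\le1$, with $\eta_j=C\sigma\ell\omega^j$. Use (5) to replace $L_f$ by $L_0$. Both errors are $O(a\omega\cdot\sigma\omega\ell^5)=O(a\omega/\ell)$. By (7), the main term is
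$$a\omega\sum_{j=1}^\ell\int P_0^j\phi_{\theta'}(x)\,\phi_\theta(2^{K+1}x)\,dx .$$
For the doubling map,
$$P_0^j\cos(2\pi\mathbf k\cdot x)=e^{-2\pi^2\tau^2|\mathbf k|^2(4^j-1)/3}\cos(2\pi2^j\mathbf k\cdot x).$$
The first coordinates in $\mathcal K$ are odd and positive. By orthogonality, only $j=K+1\le\ell$ and equal frequency vectors contribute. ∎

*Proof of the second part of Proposition 1.* Take $\nu=1$ and $\psi=\psi_{+1}$. Let $\omega$ be a power of two in $[n^{1/d}\ell^2,2n^{1/d}\ell^2)$, and let $a=\omega^{-\beta}/\ell$.

From a smooth partition of unity at scale $1/\omega$, delete the members whose supports contain an observed state. Let $\chi$ be the sum of the rest, and set $f=\chi\psi$. Then $f$ vanishes near the data, and its derivatives of order $j$ are $O(a\omega^j)$. So $\|f\|_{C^\beta}\le C/\ell$ and $T_f\in\mathcal T$.

The set $\{\chi\ne1\}$ has measure at most $C\ell^{-2}$, so $\|\partial f-\partial\psi\|_1\le Ca\omega\ell^{-2}$. Integrate (6) along $tf$ with $\phi=\phi_*$. Replacing $\partial f$ by $\partial\psi$ in the main term costs $O(a\omega/\ell)$. The computation in Lemma 5 then gives $\mu_f(\phi_*)=a\omega(\frac12+o(1))$, whereas $\mu_0(\phi_*)=0$. ∎

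### C.2 Clusters Along a Trajectory

Nearby observations reveal derivatives of the map, so we must control how often they occur. From now on, let
$$h=(n\ell^2)^{-1/d},\qquad r_{ij}=|X_i-X_j|\quad(0\le i,j<n).$$
Write $j\sim i$ if $j\ne i$ and $r_{ij}\le h$. For a fixed constant $C_1$, put
$$W_i=\prod_{j\sim i}C_1(h/r_{ij})^2 .$$

**Lemma 6.** *Let $d\ge2$, $T_f\in\mathcal T$ and $\|\partial f\|_\infty\le\ell^{-2}$. Start the trajectory of $T_f$ from a uniform $X_0$. Then $\sum_iW_i\le n\ell$ with probability $1-o(1)$, uniformly in $f$ and $\tau$.*

*Proof.* By Lemma 2, every $X_t$ has density at most $C$.

*Short returns.* Let $1\le k\le\ell$. Fix the intervening noise, and view $X_{t+k}-X_t$ as a function of $x=X_t$. For $j\ge2$, its $j$-th coordinate is $(2^k-1)x_j$ plus a constant. Given $x_2,\dots,x_d$, its first coordinate is a circle map of degree $2^k-1$ with derivative at least $(2-\ell^{-2})^k-1\ge(2^k-1)/2$. Hence
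$$\mathbb P(|X_{t+k}-X_t|\le2h)\le Ch^d .$$
The probability of any such return is at most $Cn\ell h^d=C/\ell$.

*Separated times.* Call a set of times separated if all its gaps exceed $\ell$. Partition the torus into cubes of side $\delta=n^{-2}$. Applying Lemma 2 to a Lipschitz majorant of the indicator of a cube $Q$ gives $L_f^k\mathbf 1_Q\le C\delta^d$ for $k\ge\ell$. By positivity of $L_f$, any $q$ separated times satisfy
$$\mathbb P(X_{s_1}\in Q_1,\dots,X_{s_q}\in Q_q)\le(C\delta^d)^q .$$
In particular, the probability that some separated pair has $r_{ij}\le4\sqrt d\,\delta$ is $O(n^2\delta^d)=o(1)$.

Given the trajectory, draw $Z_t$ independently and uniformly from the cube containing $X_t$. At $q$ separated times, the $Z_t$ have joint density at most $C^q$.

*Summation.* Let $E$ be the event that there is no short return and no such very close pair. On $E$, the set $\{i\}\cup\{j:j\sim i\}$ is separated. Also $r_{ij}/2\le|Z_i-Z_j|\le2r_{ij}$ for $j\sim i$. Each factor of $W_i$ is thus at most $w(Z_i-Z_j)$, where
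$$w(z)=4C_1(h/|z|)^2\,\mathbf 1\{\delta\le|z|\le2h\}.$$
Since $d\ge2$, we have $\int w\le Ch^d\log n$. Summing over the possible neighbor sets gives
$$\mathbb E[W_i\mathbf 1_E]\le\sum_{q\ge0}\binom nqC^{q+1}\Big(\int w\Big)^q\le C\exp(Cnh^d\log n)\le C .$$
Markov's inequality completes the proof. ∎

### C.3 Proof of Theorem 2

*Proof.* Put $\sigma=n^{-\beta/d}\ell^{-12\beta}$. Steps 1 to 5 treat $\tau\le\sigma$ for every $D$. Step 6 treats $\tau>\sigma$ for $D=1$.

**Step 1: parameters.** Let $\nu=\lfloor D^{1/d}\rfloor$, so that $D/2^d\le N\le D$. Set
$$\epsilon=\sqrt{N/n},\qquad a=\sigma\epsilon\ell^{-2},\qquad \omega_0=\min\big\{n^{\beta/d},\ (n^{-\beta/d}\epsilon)^{-1/\beta}\big\}.$$
Since $\omega_0\ge n^{1/d}\ge\nu$, we can choose $\omega=\nu2^K\in[\ell^6\omega_0,2\ell^6\omega_0)$. Using $h^{-1}\le n^{1/d}\ell$, direct substitution gives
$$\sigma\omega\le2\ell^{-6},\qquad \omega h\ge\ell^5,\qquad \sigma\ell h^{-\beta}+a\ell\omega^\beta=o(1),\qquad a\omega\ge\ell^{-12\beta}R(D). \tag{9}$$
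The class of observables is $\Phi=\{\phi_\theta/\ell:\theta\in\Theta\}$.

**Step 2: the random field.** Let $p=\lceil\beta\rceil+d+2$, and let $\mathcal H$ be the real Sobolev space with norm
$$\|g\|_{\mathcal H}^2=\sigma^{-2}h^{-d}\sum_{|\mathbf j|\le p}h^{2|\mathbf j|}\|\partial^{\mathbf j}g\|_2^2 ,$$
where $\mathbf j$ runs over multi-indices. Let $\xi$ be the centered Gaussian field with Cameron–Martin space $\mathcal H$. It has independent standard Gaussian coefficients in the $\mathcal H$-orthonormal real Fourier basis. For $|\mathbf j|\le\lceil\beta\rceil+1$,
$$\operatorname{Var}\partial^{\mathbf j}\xi(x)\le C\sigma^2h^d\sum_{\mathbf k\in\mathbb Z^d}|\mathbf k|^{2|\mathbf j|}(1+h|\mathbf k|)^{-2p}\le C\sigma^2h^{-2|\mathbf j|}.$$
Morrey's inequality at scale $h$, with $q=\lceil\log n\rceil$, gives
$$\|g\|_\infty^q\le C^qh^{-d}\big(\|g\|_q^q+\|h\nabla g\|_q^q\big).$$
Taking Gaussian moments yields $\mathbb E\|\partial^{\mathbf j}\xi\|_\infty\le C\sigma h^{-|\mathbf j|}\sqrt{\log n}$ for $|\mathbf j|\le\lceil\beta\rceil$. So with probability $1-o(1)$, the field lies in the convex set
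$$\mathcal E=\big\{g:\ \|\partial^{\mathbf j}g\|_\infty\le\sigma\ell h^{-|\mathbf j|}\ \text{ for all }|\mathbf j|\le\lceil\beta\rceil\big\}.$$

Under hypothesis $\theta$, the map is $T_f$ with $f=\xi+\psi_\theta$. If $\xi\in\mathcal E$, then (9) and interpolation between derivative bounds give $\|f\|_{C^\beta}=o(1)$, so $T_f\in\mathcal T$. Also $\|\partial f\|_\infty\le C\ell^{-5}$. By (5) and Lemma 2, the invariant density is then uniformly $1+o(1)$. We may therefore take $X_0$ uniform and independent of $\xi$, changing all probabilities by $o(1)$.

**Step 3: the averages identify $\theta$.** For $f\in\mathcal E$ we may take $\eta_1=1/\ell$ and $\eta_2=1/h$ in (6). The derivative of $F_{\phi_\theta}$ in a direction $v\in\mathcal H$ is then at most
$$C\ell^2\big(\|\partial v\|_1+h^{-1}\|v\|_1\big)\le C\ell^2\sigma h^{d/2-1}\|v\|_{\mathcal H}$$
in absolute value. Since $\mathcal E$ is convex, this is a Lipschitz bound on $\mathcal E$.

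We use the following consequence of Borell's inequality [3]. If $\mathbb P(\xi\in A)\ge1/4$ and $t\ge1$, then $\xi$ lies within $\mathcal H$-distance $t$ of $A$ with probability at least $1-e^{-(t-1)^2/2}$.

Let $M_\theta$ be a median of $F_{\phi_\theta}(\xi)$ given $\xi\in\mathcal E$. Apply the inequality to the sublevel and superlevel sets of $M_\theta$ in $\mathcal E$, with $t=1+\ell\sqrt N$. Take a union bound over at most $2^N$ values of $\theta$. With probability $1-o(1)$,
$$\max_\theta|F_{\phi_\theta}(\xi)-M_\theta|\le C\ell^3\sigma h^{d/2-1}\sqrt N=C\ell^4a/h\le Ca\omega/\ell .$$
Lemma 5 applies by (9), and $\tau\omega=o(1)$. Hence, with probability $1-o(1)$, for all $\theta,\theta'\in\Theta$,
$$\mu_{\xi+\psi_\theta}(\phi_{\theta'})-M_{\theta'}=a\omega\Big(\frac{\langle\theta,\theta'\rangle}{2N}+o(1)\Big). \tag{10}$$

**Step 4: the likelihood ratio.** Give the learner $X_0$, all noise vectors, and the real numbers $Y_t=f(X_t)$ for $t<n$. These determine the trajectory. Let $\mathbb P_\theta$ be their law, and let $\mathbb P_0$ be their law when $f=\xi$.

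Each $X_t$ is determined by earlier observations. By induction, the conditional law of $Y_t$ is the usual Gaussian conditional law given the field values at $X_0,\dots,X_{t-1}$. The first coordinate of each new state has a continuous conditional law, so the states are almost surely distinct. The covariance matrix $\Sigma$ of the field at these points is therefore invertible.

Let $y=(\psi_\theta(X_t))_{t<n}$ and $I_\theta=y^\top\Sigma^{-1}y$. Multiplying the conditional densities gives
$$\frac{d\mathbb P_\theta}{d\mathbb P_0}=\exp\big(y^\top\Sigma^{-1}Y-\tfrac12I_\theta\big).$$
The square of this ratio is $e^{I_\theta}$ times the likelihood ratio for the shift $2\psi_\theta$. For any event $G$ determined by the data, it follows that
$$\mathbb E_0\Big[\Big(\frac{d\mathbb P_\theta}{d\mathbb P_0}\Big)^2\mathbf 1_G\Big]\le\exp\big(\sup_GI_\theta\big). \tag{11}$$

The quantity $I_\theta$ is the least squared $\mathcal H$-norm of a function with values $y_t$ at the points $X_t$. We bound it with an explicit interpolant. Take a smooth $\chi$ supported in the open ball of radius $1/2$, with $\chi(0)=1$. In local coordinates, put
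$$b_i(x)=\chi\Big(\frac{x-X_i}h\Big)\prod_{j\sim i}\Big(1-\frac{\langle x-X_i,\,X_j-X_i\rangle}{r_{ij}^2}\Big).$$
Then $b_i(X_j)=\mathbf 1\{i=j\}$. On the support of $b_i$, each affine factor and $h$ times its gradient are bounded by $2h/r_{ij}$. If $i$ has $k_i$ neighbors, the Leibniz rule gives
$$\|b_i\|_{\mathcal H}^2\le C\sigma^{-2}(1+k_i)^{2p}\prod_{j\sim i}(2h/r_{ij})^2 .$$
Distinct non-neighbors have disjoint supports, so their functions $b_i$ are orthogonal in $\mathcal H$. Using $1+k\le2^k$ and $C_1=2^{2p+3}$, we obtain
$$I_\theta\le\Big\|\sum_iy_ib_i\Big\|_{\mathcal H}^2\le\sum_i(1+k_i)\,y_i^2\|b_i\|_{\mathcal H}^2\le C\Big(\frac{a\ell}\sigma\Big)^2\sum_iW_i .$$
Let $G=\{\sum_iW_i\le n\ell\}$. On $G$ we have $I_\theta\le CN/\ell$. Applying Lemma 6 conditionally on each $\xi\in\mathcal E$ gives $\mathbb P_\theta(G)=1-o(1)$, uniformly in $\theta$.

**Step 5: testing.** Let $\hat\theta$ be any decoder, with any internal randomness appended to the data. Apply (11) and the Cauchy–Schwarz inequality twice:
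$$\frac1{|\Theta|}\sum_\theta\mathbb P_\theta(\hat\theta=\theta)\le o(1)+\frac1{|\Theta|}\sum_\theta\sqrt{e^{CN/\ell}\,\mathbb P_0(\hat\theta=\theta)}\le o(1)+\sqrt{\frac{e^{CN/\ell}}{|\Theta|}} .$$
By (8), this is at most $2^{-1/2}+o(1)$.

Given an estimator $\hat\mu$, let $\hat\theta$ maximize $\ell\,\hat\mu(\phi_{\theta'}/\ell)-M_{\theta'}$ over $\theta'\in\Theta$. The leading coefficient in (10) is $1/2$ for $\theta'=\theta$ and at most $1/4$ otherwise. So the decoder is correct whenever (10) holds and the error on $\Phi$ is less than $a\omega/(10\ell)$.

The error is therefore at least $a\omega/(10\ell)$ with average probability at least $1-2^{-1/2}-o(1)$. This probability exceeds $1/4$ for some $\theta$ and some $\xi\in\mathcal E$. The claim follows from (9). When $D=1$, an estimate of $\mu_T(\phi_*)$ gives estimates for both members of $\Phi=\{\pm\phi_*/\ell\}$, so the bound holds for $\phi_*$ alone.

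**Step 6: larger noise.** Let $\tau>\sigma$ and $D=1$. Take $\xi=0$, $\nu=1$ and $a=\tau/(\ell\sqrt n)$. Let $\omega$ be the largest power of two not exceeding
$$\min\big\{1/\tau,\ (\tau/\sqrt n)^{-1/\beta}\big\}.$$
Then $\|\psi_{\pm1}\|_{C^\beta}\le C/\ell$, so both maps lie in $\mathcal T$. Apply Lemma 5 with its parameter $\sigma$ equal to $a$. Since $\tau\omega\le1$, the two averages of $\phi_*$ differ by at least $ca\omega$. This is $\tilde\Omega(R(1))$, because $\tau\ge\Delta\ell^{-12\beta}$.

As before, we may start from a uniform $X_0$. By the chain rule and data processing, the Kullback–Leibler divergence between the two trajectory laws is at most $2na^2/\tau^2=o(1)$. Every test thus errs with probability at least $1/2-o(1)$ under one of the two maps. This proves the remaining case. ∎

## D Analysis of Smooth Discriminators

*Proof of Theorem 3.* We show that the minimax error is $\tilde\Theta(R_s)$, where
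$$R_s=\max_{1\le D\le n}D^{-s/d}R(D).$$

*Lower bound.* By Bernstein's inequality, the observables in Theorem 2 have $C^s$ norm at most $CD^{s/d}$. Rescale them and choose the maximizing $D$.

*Upper bound.* For each $D\ge1$, the unit ball of $C^s(\mathbb T^d)$ contains a sup-norm net of radius $CD^{-s/d}$ with at most $2^D$ members [8]. Take such nets for $D_j=2^j$, $0\le j\le\lfloor\log_2n\rfloor$.

Subtract from each member of the $j$-th net a nearest member of the preceding net, or zero if $j=0$. Dividing these differences by $CD_j^{-s/d}$ gives a class $\Phi_j$ of at most $2^{D_j}$ observables. Let $\hat T$ minimize
$$\max_j\ \max_{\phi\in\Phi_j}\ \frac{|\mu_{S'}(\phi)-\hat\mu_{D_j}(\phi)|}{R(D_j)}$$
over admissible $S'$. By Theorem 1, with high probability the true map has objective value $\tilde O(1)$. Hence $|\mu_{\hat T}(\phi)-\mu_T(\phi)|=\tilde O(R(D_j))$ for every $\phi\in\Phi_j$.

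Expanding a function in the unit ball along the nets gives
$$d_s(\mu_{\hat T},\mu_T)\le\tilde O\Big(\sum_jD_j^{-s/d}R(D_j)\Big)+Cn^{-s/d}\|\rho_{\hat T}-\rho_T\|_1 .$$
By Proposition 1, the last term is $\tilde O(n^{-s/d}R(n))$. The total is $\tilde O(R_s)$.

*The exponent.* Substituting $D=n^{1-t}$ gives $R_s=n^{-r_s}$ with
$$r_s=\min_{0\le t\le1}\Big[\frac{s(1-t)}d+\max\Big\{\frac t2,\ \frac{\beta-1}d+\frac{t(\beta-1)}{2\beta}\Big\}\Big].$$
The bracket is convex and piecewise linear in $t$. Its slope is $\frac{\beta-1}{2\beta}-\frac sd$ before $t_*$ and $\frac12-\frac sd$ after $t_*$. In the three cases of the theorem, the minimum is attained at $t=0$, $t=t_*$ and $t=1$ respectively. ∎
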